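# ON IMPROVING THE OPTIMAL KERNEL ESTIMATE OF A DENSITY WITH MONOTONE FOURIER MODULUS

Claude

*Autonomous unpublished manuscript*

A nonlinear modification of the Fourier integral estimate is constructed from the sample alone. For each square integrable density whose characteristic function has monotone modulus and unbounded support, its mean integrated square error is asymptotically at most the minimum over all kernels. If the modulus also decreases algebraically, the error is smaller by a constant factor, which tends to one half as the degree increases. For regular decrease faster than any power, the best factor attainable throughout the class is found. It lies between one half and one, and the estimate attains it.

*Key words and phrases.* Density estimation, Fourier integral estimate, optimal kernel, empirical Bayes, asymptotic efficiency.

**1. Introduction.** Let $X_1,\dots,X_n$ be independent with density $f\in L^2$ and characteristic function $\Phi_f$. Write $J(\tilde f)=E\int(\tilde f-f)^2$ for the mean integrated square error (M.I.S.E.) of an estimate $\tilde f$. Among the estimates $n^{-1}\sum K(x-X_j)$ with $K\in L^2$, the least M.I.S.E. is (Watson and Leadbetter, 1963)

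$$J_n^*=\frac1{2\pi}\int\frac{|\Phi_f(t)|^2(1-|\Phi_f(t)|^2)}{1+(n-1)|\Phi_f(t)|^2}\,dt .$$

It is attained by the kernel with Fourier transform $n|\Phi_f|^2/(1+(n-1)|\Phi_f|^2)$. Let $\mathcal D$ be the class of densities in $L^2$ for which $|\Phi_f|$ is nonincreasing on $[0,\infty)$. Davis (1977, Theorem 2.1) proved that for $f\in\mathcal D$ the Fourier integral estimate (F.I.E.), with a cutoff computed from $f$, has M.I.S.E. between $J_n^*$ and $2J_n^*$. The F.I.E. is studied further by Glad, Hjort and Ushakov (2007).

Later work removed the factor 2 and the dependence on $f$, at the cost of remainder terms. Rigollet (2006) used blockwise Stein shrinkage to imitate the best kernel with monotone transform, and Dalelane (2005) did so for bounded densities by cross-validation. Efromovich (2008) proved blockwise oracle inequalities for all densities in $L^2$. Sample versions of the optimal kernel itself were proposed by Bernacchia and Pigolotti (2011) and Thornton (2026). The target in all of these papers is a linear estimate, whose M.I.S.E. is at least $J_n^*$.

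This paper shows that Davis's hypothesis allows one to go below $J_n^*$. A single estimate $\hat f_n$, using no information about $f$, satisfies

$$J(\hat f_n)\le(1+o(1))J_n^*-\frac1{\pi n}\int_{\mu(n)}^\infty Q(n|\Phi_f(t)|^2)\,dt\tag{1.1}$$

for every $f\in\mathcal D$ such that $\Phi_f$ does not have compact support. Here $Q$ is an explicit function, positive on $(0,\infty)$ with limit $\frac12$ at infinity, and

$$\mu(n)=\sup\{t\ge8:\ n^{1/2}|\Phi_f(t)|\ge t/\log^2t\},\qquad \sup\emptyset=8 .$$

The reason is that beyond $\mu(n)$ a monotone modulus is constant, to well within the sampling error, on most intervals of logarithmic length. It can be recovered there by averaging, and only the phase need be estimated frequency by frequency. Section 2 proves (1.1). Sections 3 and 4 evaluate the gain for algebraic decrease and for regular rapid decrease, and give lower bounds valid for all estimates. Section 5 treats compact support. All limits in $n$ are for fixed $f$.

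Nonlinear estimates are known to improve on linear ones for spatially inhomogeneous densities (Donoho, Johnstone, Kerkyacharian and Picard, 1996). The gain in (1.1) depends only on $|\Phi_f|$, and holds whatever the phase. The closest earlier idea is that of Zhang (2005), who showed in the Gaussian sequence model that general empirical Bayes rules, applied to blocks, improve on linear shrinkage. The rule used here is the classical Bayes rule for a uniform prior on a sphere (see Berry, 1990). Weak blocks are deleted as in the Efromovich–Pinsker estimate (see Efromovich, 2008).

**2. Efficiency relative to the optimal kernel.** For $t\ge0$ put

$$Y(t)=n^{-1/2}\sum_je^{itX_j},\qquad\theta=n^{1/2}\Phi_f,\qquad r=|\theta|,\qquad Z=Y-\theta .$$

An estimate $\hat\theta$ of $\theta$ gives the density estimate $\hat f_n(x)=\pi^{-1}n^{-1/2}\operatorname{Re}\int_0^\infty\hat\theta(t)e^{-itx}dt$. By Parseval's formula,

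$$\pi nJ(\hat f_n)=E\int_0^\infty|\hat\theta-\theta|^2dt .$$

The average of $h$ over an interval $I$ is written $\langle h\rangle_I$, and $\|h\|_I^2=\langle|h|^2\rangle_I$. In this section $C$ and $c$ are positive constants depending at most on $\|f\|_2$.

Let $G$ have independent $N(0,\frac12)$ real and imaginary parts. Let $A=I_1/I_0$, the ratio of modified Bessel functions. For $\rho\ge0$ and complex $y$ define

$$\delta_\rho(y)=\rho A(2\rho|y|)\,y/|y|,\qquad \delta_\rho(0)=0,$$

$$M(\rho^2)=E|\delta_\rho(\rho+G)-\rho|^2,\qquad Q(x)=\frac x{1+x}-M(x),\qquad d(\rho)=\{E(|\rho+G|-\rho)^2\}^{1/2}.$$

If $\vartheta$ is uniform on the circle of radius $\rho$, then $\delta_\rho(y)$ is the mean of $\vartheta$ given $\vartheta+G=y$. Its risk is $M(\rho^2)$ at every point of that circle. Note that $d\le1$ and that $d$ has Lipschitz constant at most 2.

The estimate is defined as follows. For $k\ge3$ with $2^k\le n$, let $S_k=[2^k,2^{k+1})$ and $\tau_k=1/\log k$. Divide $S_k$ into blocks of length $2^{\lceil\log_2k\rceil}$. On each block $B$ put $\hat\rho^2=(\|Y\|_B^2-1)_+$ and

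$$\tilde\theta=\begin{cases}\delta_{\hat\rho}(Y)&\text{if }\ \big\||Y|-\hat\rho\big\|_B-d(\hat\rho)\le\tau_k^{15},\\[2pt] \hat\rho^2(1+\hat\rho^2)^{-1}Y&\text{otherwise.}\end{cases}\tag{2.1}$$

The inequality in (2.1) tests whether $r$ is constant on $B$. On $S_k$ set $\hat\theta=\tilde\theta$ if $\|Y\|_{S_k}>1+2\tau_k$, and $\hat\theta=0$ otherwise. Finally, set $\hat\theta=Y$ on $[0,8)$ and $\hat\theta=0$ beyond the last $S_k$. The thresholds are chosen for convenience of proof, and no claim is made for small samples.

LEMMA 2.1. (a) $|\delta_\rho(y)-\delta_{\rho'}(y)|\le C|\rho-\rho'|$ *and* $|\delta_\rho(y)-y|\le\big||y|-\rho\big|+C$.

(b) *If $|\vartheta|=\rho$, the function $z\mapsto\delta_\rho(\vartheta+z)-\vartheta$ and its first derivatives are bounded by $C(1+|z|)^2$.*

(c) *$M$ is continuous, $Q(x)=o(x)$ as $x\to0$, $Q(x)\to\frac12$ as $x\to\infty$, and*

$$Q(x)\ge\frac12\Big(\frac x{x+9/8}\Big)^4 .\tag{2.2}$$

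PROOF. The standard relations $A(0)=0$, $0\le A\le1$, $A'=1-A/\kappa-A^2$ and $A(\kappa)=1+O(1/\kappa)$ give $1-A+|A'|\le C/(1+\kappa)$. Put $\kappa=2\rho|y|$. Then $|\partial\delta_\rho/\partial\rho|=|A+\kappa A'|\le C$, and

$$|\delta_\rho(y)-y|\le\big||y|-\rho\big|+\min(\rho,|y|)(1-A(\kappa)).$$

This proves (a), and hence the bound on the function in (b). The radial and tangential derivatives of $\delta_\rho$ are $2\rho^2A'(\kappa)$ and $2\rho^2A(\kappa)/\kappa$. Both are bounded by $C\rho^2/(1+\rho|y|)$. At $y=\vartheta+z$ this is at most $C$ if $|z|\le\rho/2$, and at most $C|z|^2$ otherwise.

Since $|\delta_\rho(y)|\le C\rho^2|y|$, one has $M(x)\sim x$ as $x\to0$. As $\rho\to\infty$, $\delta_\rho(\rho+z)-\rho\to i\operatorname{Im}z$. By (b) and dominated convergence, $M$ is continuous and tends to $\frac12$.

For (2.2), compare the Bayes rule with the rule $y-(a+b|y|^2)y$, where $a,b$ are real. The moments $m_j=E|x^{1/2}+G|^{2j}$ are

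$$m_1=x+1,\qquad m_2=x^2+4x+2,\qquad m_3=x^3+9x^2+18x+6 .$$

Gaussian integration by parts gives the risk of this rule as $1-2a-4bm_1+a^2m_1+2abm_2+b^2m_3$. Minimizing in $a$ and $b$,

$$Q(x)\ge\frac{(2m_1^2-m_2)^2}{m_1(m_1m_3-m_2^2)}=\frac{x^4}{2x^4+9x^3+15x^2+10x+2}.$$

The denominator is at most $2(x+9/8)^4$. ∎

The values of $Z$ are neither normal nor independent, but their averages behave as if they were.

LEMMA 2.2. *Let $2^k\le n$ and let $I\subset S_k$ be an interval of length at least $k$. Let $h_t(z)$ be real, jointly measurable and locally Lipschitz in $z$, with $|h_t|+|\nabla h_t|\le C(1+|z|)^4$. Put $U(t)=h_t(Z(t))-Eh_t(G)$. Then for every nonrandom real $a\in L^2(I)$,*

$$E\langle aU\rangle_I^2\le Ck^{-1/6}\|a\|_I^2 .$$

PROOF. Let $\omega(s,t)$ be $n^{-1/2}$ plus the sum of the values of $|\Phi_f|$ at $s,t,2s,2t,s-t$ and $s+t$. Write $U(s)U(t)=F(Z(s),Z(t))$. The function $F$ on $\mathbb R^4$ and its gradient are bounded by $C(1+|z|)^8$, and $EF(G,G')=0$ for an independent copy $G'$ of $G$. The vector $(Z(s),Z(t))$ is $n^{-1/2}$ times a sum of $n$ independent, bounded, centered vectors. Their covariance matrix differs from that of $(G,G')$ by at most $C\omega$.

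Convolve $F$ with a smooth mollifier of radius $u\le1$. This changes both expectations by at most $Cu$, and the second and third derivatives of the result are bounded by $Cu^{-2}(1+|z|)^8$. Following Lindeberg, replace the summands one at a time by copies of $(G,G')$ and expand to second order. The intermediate sums have uniformly bounded moments of each order, so each replacement costs at most $Cu^{-2}(\omega/n+n^{-3/2})$. With $u=\min(1,\omega^{1/3})$ this gives $|EU(s)U(t)|\le C\omega^{1/3}$.

By Schwarz's inequality the average $\bar\omega$ of $\omega$ over $I\times I$ is at most $n^{-1/2}+C\|\Phi_f\|_2|I|^{-1/2}\le Ck^{-1/2}$. By the inequalities of Schwarz and Jensen, $E\langle aU\rangle_I^2\le C\|a\|_I^2\bar\omega^{1/3}$. ∎

LEMMA 2.3. *Let $B$ be a block of $S_k$, and put $\tau=\tau_k$ and $\rho=\|r\|_B$. Then*

(a) $\|\tilde\theta-\theta\|_B\le C+\|Z\|_B$;

(b) $E\big(\|\tilde\theta-\theta\|_B^2-\rho^2/(1+\rho^2)\big)_+\le C\tau^3$;

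(c) $E\|\tilde\theta-\theta\|_B^2\le\langle M(r^2)\rangle_B+C\tau^3$ *if the oscillation of $r$ on $B$ is at most $\tau^{15}/2$.*

PROOF. The subscript $B$ is omitted. In the first case of (2.1), $\||Y|-\hat\rho\|\le2$, so $\|\tilde\theta-Y\|\le C$ by Lemma 2.1(a). In the second case $\|\tilde\theta-Y\|\le1$, because $\|Y\|^2\le1+\hat\rho^2$. This proves (a). Since $E\|Z\|^4\le C$, it remains to prove (b) and (c) for large $k$.

Consider first the quantity estimated by the test. Put

$$\sigma=\|r-\rho\|,\qquad V=\langle E(|r+G|-\rho)^2\rangle^{1/2},\qquad D=V-d(\rho).$$

Minkowski's inequality gives $D\le\sigma\le V+1$. In the other direction,

$$V^2-d(\rho)^2\ge c\,\sigma^2\min(1,\sigma)^3 .\tag{2.3}$$

To prove this, let $H(x)=E|x^{1/2}+G|$. The left side of (2.3) equals $2\rho\{H(\rho^2)-\langle H(r^2)\rangle\}$. From

$$y^{1/2}=\frac1{2\sqrt\pi}\int_0^\infty(1-e^{-sy})s^{-3/2}ds,\qquad Ee^{-s|x^{1/2}+G|^2}=\frac{e^{-sx/(1+s)}}{1+s},$$

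it follows that

$$-H''(x)=\frac1{2\sqrt\pi}\int_0^\infty\frac{s^{1/2}e^{-sx/(1+s)}}{(1+s)^3}\,ds\ge c(1+x)^{-3/2},$$

on restricting the integral to $s\le1/(1+x)$. Thus $H(x)-c(1+x)^{1/2}$ is concave for some $c>0$, and Jensen's inequality gives

$$H(\rho^2)-\langle H(r^2)\rangle\ge c\Big\{\sqrt{1+\rho^2}-\big\langle\sqrt{1+r^2}\big\rangle\Big\}=\frac{c\,\|\sqrt{1+r^2}-\sqrt{1+\rho^2}\|^2}{2\sqrt{1+\rho^2}} .$$

Now $|\sqrt{1+r^2}-\sqrt{1+\rho^2}|\ge|r-\rho|\rho/(2+\rho)$ and $\sigma^2\le2\rho^2$. These imply (2.3).

Next let $\eta=k^{-1/24}$ and $\xi_t(z)=|\theta(t)+z|-r(t)$. Apply Lemma 2.2 to the five pairs $(h,a)$

$$(|z|^2,1),\quad(\operatorname{Re}(\bar\theta z)/r,\ r),\quad(\xi,\ r-\rho),\quad(\xi^2,1),\quad(|\delta_r(\theta+z)-\theta|^2,1),$$

with $0/0=0$. The last pair is admissible by Lemma 2.1(b). By Chebyshev's inequality there is an event $\Omega$, with $P(\Omega^c)\le C\eta^2$, on which

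$$\big|\|Z\|^2-1\big|\le\eta,\qquad|\langle\operatorname{Re}\bar\theta Z\rangle|\le\eta\rho,\tag{2.4}$$

$$\Big|\big\||Y|-\rho\big\|^2-V^2\Big|\le\eta(1+2\sigma),\qquad\|\delta_r(Y)-\theta\|^2\le\langle M(r^2)\rangle+\eta .\tag{2.5}$$

By (a) and Schwarz's inequality, $\Omega^c$ contributes at most $C\eta\le C\tau^3$ to (b) and (c). The rest of the argument takes place on $\Omega$.

By (2.4), $|\hat\rho^2-\rho^2|\le\eta(1+2\rho)$. Nonnegative numbers with $|a^2-b^2|\le3\eta(1+b)$ satisfy $|a-b|\le6\eta^{1/2}$. Hence $\hat\rho$ is within $6\eta^{1/2}$ of $\rho$, and $\||Y|-\rho\|$ is within $6\eta^{1/2}$ of $V$. The test statistic in (2.1) is therefore within $C\eta^{1/2}$ of $D$, and $C\eta^{1/2}\le\tau^{15}/2$ for large $k$.

If the first case of (2.1) occurs, then $D\le2\tau^{15}$, and (2.3) gives $\sigma\le C\tau^3$. By Lemma 2.1(a), $\|\delta_{\hat\rho}(Y)-\delta_r(Y)\|\le C\tau^3$. Then (2.5), the inequality $Q\ge0$ and concavity give

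$$\|\tilde\theta-\theta\|^2\le\langle M(r^2)\rangle+C\tau^3\le\frac{\rho^2}{1+\rho^2}+C\tau^3 .$$

Under the hypothesis of (c), $D\le\sigma\le\tau^{15}/2$, so the first case does occur. This proves (c).

In the second case put $w=\rho^2/(1+\rho^2)$. Then $\|\tilde\theta-wY\|\le|\hat\rho^2-\rho^2|/(1+\rho^2)\le C\eta$. By (2.4),

$$\|wY-\theta\|^2\le w^2+(1-w)^2\rho^2+C\eta=w+C\eta .$$

This completes the proof of (b). ∎

LEMMA 2.4. *For $k\ge3$ and $2^k\le n$, the risk $R_k=E\int_{S_k}|\hat\theta-\theta|^2$ satisfies*

$$R_k\le E\int_{S_k}|\tilde\theta-\theta|^2+C\tau_k2^k,\tag{2.6}$$

$$R_k\le(1+C\tau_k)\int_{S_k}r^2+C2^{-k}.\tag{2.7}$$

PROOF. Norms and averages are now over $S_k$, with $\rho=\|r\|$ and $\tau=\tau_k$. If $\|Y\|\le1+2\tau$, the average loss is $\rho^2$, and $\rho\le3+\|Z\|$. By Lemma 2.2, (2.4) holds for $S_k$ outside an event of probability at most $C\eta^2$. Together, (2.4) and $\|Y\|\le1+2\tau$ imply $\rho^2\le C\tau$. Thus $\rho^2P(\|Y\|\le1+2\tau)\le C\tau+C\eta$, which proves (2.6).

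Averaging Lemma 2.3(b) over the blocks gives $E(\|\tilde\theta-\theta\|^2-\rho^2)_+\le C\tau^3$. Hence $E\|\hat\theta-\theta\|^2\le\rho^2+C\tau^3$, which proves (2.7) when $\rho>\tau$.

When $\rho\le\tau$, $\hat\theta$ vanishes on $S_k$ unless $\|Z\|>1+\tau$. The inequality of Bousquet (2002) states the following. If $W=\sup_g\sum_jg(X_j)$, over a countable class of centered functions with $|g|\le b$ and $n\operatorname{Var}g(X_1)\le v$, then

$$P(W\ge EW+u)\le\exp\{-u^2/(2v+4bEW+2bu/3)\}.$$

The norm $\|Z\|$ has this form, with $g(X)=n^{-1/2}\operatorname{Re}\langle\bar a(t)(e^{itX}-\Phi_f(t))\rangle$ and $a$ in a countable dense subset of the unit ball. Here $EW\le1$ and $b=2n^{-1/2}\le2^{1-k/2}$. By Schwarz's inequality, $v$ may be taken to be the root mean square of $|\Phi_f(t-s)|$ over $S_k\times S_k$, which is at most $C2^{-k/2}$. Therefore

$$P(\|Z\|>1+\tau)\le\exp(-c\tau^22^{k/2})\le C\,16^{-k}.$$

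Lemma 2.3(a) and Schwarz's inequality now give $E\|\hat\theta-\theta\|^2\le\rho^2+C4^{-k}$. ∎

Let $J_n^\downarrow$ be the infimum of the M.I.S.E. over kernels whose transform is even, takes values in $[0,1]$, and is nonincreasing on $[0,\infty)$. These include the kernel of every F.I.E. For $f\in\mathcal D$ they include the optimal kernel, so that $J_n^\downarrow=J_n^*$. The first part of the theorem shows that $\hat f_n$ remains efficient relative to these kernels when $|\Phi_f|$ is not monotone.

THEOREM 2.1. *Let $f\in L^2$ be a density whose characteristic function does not have compact support. Then*

$$\limsup_{n\to\infty}J(\hat f_n)/J_n^\downarrow\le1 .$$

*If in addition $|\Phi_f|$ is nonincreasing on $[0,\infty)$, then*

$$J(\hat f_n)\le(1+o(1))J_n^*-\frac1{\pi n}\int_{\mu(n)}^\infty Q(n|\Phi_f(t)|^2)\,dt .$$

PROOF. For nonincreasing $w:[0,\infty)\to[0,1]$ put $\ell_w=w^2+(1-w)^2r^2$, and let $N=\inf_w\int_0^\infty\ell_w$. The kernel with transform $w$ has $\pi nJ=\int_0^\infty(\ell_w-w^2|\Phi_f|^2)$. Hence

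$$N=\pi nJ_n^\downarrow+O(1).\tag{2.8}$$

Taking $w$ to be the indicator of $[0,n^{1/2}]$ shows that $N=o(n)$. For any fixed $t_0$, considering whether or not $w(t_0)\ge\frac12$ shows that $4N\ge\min(t_0,\,n\int_{t_0}^\infty|\Phi_f|^2)$. Thus $N\to\infty$.

Choose $w$ with $\int\ell_w\le N+1\le2N$. If $f\in\mathcal D$, take $w=r^2/(1+r^2)$, which minimizes $\ell_w$ at each point and gives $\ell_w=w$. Fix $0<\varepsilon<\frac12$ and let $T$ be the least power of 2 with $T\ge2N/\varepsilon^2$. Then $T\le n$ for large $n$.

Since $Tw(T)^2\le2N$, one has $w\le\varepsilon$ and $r^2\le(1-\varepsilon)^{-2}\ell_w$ on $[T,\infty)$. By (2.7), and because $\hat\theta=0$ beyond the last $S_k$,

$$E\int_T^\infty|\hat\theta-\theta|^2\le\int_T^\infty\ell_w+C\varepsilon N+o(N).\tag{2.9}$$

For a block $B\subset[8,T)$, with $\rho=\|r\|_B$ and $w_B=\sup_Bw$,

$$\frac{\rho^2}{1+\rho^2}\le w_B^2+(1-w_B)^2\rho^2\le\langle\ell_w\rangle_B+\operatorname{osc}_Bw^2 .$$

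The oscillations sum to at most 1, and the blocks have length at most $2\log_2T$. Also $\sum_{2^k<T}\tau_k2^k=o(N)$, and $[0,8)$ contributes at most 8 to the risk. By (2.6) and Lemma 2.3(b),

$$E\int_0^T|\hat\theta-\theta|^2\le\int_0^T\ell_w+o(N).\tag{2.10}$$

The first assertion follows from (2.8)–(2.10) on letting $\varepsilon\to0$.

Now let $f\in\mathcal D$. On a block to which Lemma 2.3(c) applies, $\ell_w$ may be replaced in (2.10) by $M(r^2)=\ell_w-Q(r^2)$. On $S_k\cap[\mu(n),\infty)$ the function $r$ is monotone and at most $C2^k/k^2$. At most $C2^kk^{-2}\tau_k^{-15}$ of the blocks in this set violate the hypothesis of (c), and their total length is at most $C2^k(\log k)^{15}/k=o(2^k)$. Thus the exceptional blocks below $T$, together with the block containing $\mu(n)$ if it lies below $T$, have total length $o(N)$. Since $0\le Q\le1$, the integral of $Q(r^2)$ over $[\mu(n),\infty)\cap[0,T)$ may be subtracted from the right side of (2.10). Finally,

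$$\int_T^\infty Q(r^2)\le N\sup\{Q(x)(1+x)/x:\ 0<x\le2\varepsilon\}.$$

The supremum tends to zero with $\varepsilon$ by Lemma 2.1(c), and the second assertion follows. ∎

**3. Characteristic functions with algebraic decrease.** For a positive function $g$, let $\mathcal D(g)$ consist of those $f\in\mathcal D$ for which $|\Phi_f(t)|/g(t)$ has a finite positive limit as $t\to\infty$. The class $\mathcal D(t^{-p})$ is Davis's algebraic class of degree $p$, restricted to monotone moduli.

The following lemma supplies the lower bounds in this section and the next. The phase is perturbed on an interval $\Lambda_n$. The modulus is perturbed on a subinterval $\Lambda_n'$ where it is steep enough to remain monotone. Passing to a single density by Fatou's lemma is a standard device; see Antos, Györfi and Kohler (2000).

LEMMA 3.1. *Let $g$ be positive, nonincreasing and twice continuously differentiable on a half line, with $g$ and $g''$ integrable there. For $0<\varepsilon<\frac14$ there are $K_\varepsilon\ge1$, not depending on $g$, and $\gamma=\gamma(\varepsilon,g)>0$ with the following property. Put $u_n=\gamma n^{1/2}g$. Let $\Lambda_n'\subset\Lambda_n$ be compact intervals, $\Lambda_n'$ possibly empty, such that*

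(i) $\min\Lambda_n\to\infty$, $|\Lambda_n|\to\infty$ *and* $|\Lambda_n|=o(n^{1/2})$;

(ii) $u_n\ge K_\varepsilon$ *and* $|u_n'|+|u_n''|\le u_n^{3/2}$ *on $\Lambda_n$ for large $n$;*

(iii) $\inf_{\Lambda_n'}(-u_n')\to\infty$, *where* $\inf\emptyset=\infty$.

*Then for every sequence of estimates $\tilde f_n$ there is $f\in\mathcal D$ with $|\Phi_f|/g\to\gamma$ and*

$$\limsup_{n\to\infty}\frac{2\pi nJ(\tilde f_n)}{|\Lambda_n|+|\Lambda_n'|}\ge1-C\varepsilon,$$

*where $C$ is an absolute constant.*

PROOF. The function $\psi(t)=(1-|t|)_+^2$ is the characteristic function of the density

$$\varphi(x)=\frac{2(x-\sin x)}{\pi x^3}\ge\frac c{1+x^2}.$$

Consequently the inverse transform $\check v$ of a function $v$ satisfies

$$|\check v|\le C(\|v\|_1+\|v''\|_1)\varphi,\qquad\int|\check v|^2/\varphi\le C\int(|v|^2+|v'|^2),\tag{3.1}$$

where $\|v''\|_1$ means total variation if $v''$ is a measure. By altering $g$ on a bounded set, make it even, positive, $C^2$ on the line and nonincreasing on $[0,\infty)$, with $g(0)=1$. By (3.1), for small $\gamma$ the function $\Phi_0=(1-\gamma)\psi+\gamma g$ is the characteristic function of a bounded density which is at least $(1-\varepsilon)\varphi$.

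Write $u=u_n$ and $\psi_j(t)=\psi(t-j\varepsilon)$. Let $a=\sum a_j\psi_j$, summed over those $\psi_j$ supported in $\Lambda_n'$, and $b=\sum b_j\psi_j$, summed over those supported in $\Lambda_n$. The coefficients lie in $[-1/\varepsilon,1/\varepsilon]$. Then $a,b,a',b'$, and the total variations of $a''$ and $b''$ on unit intervals, are bounded by a constant $C_\varepsilon$ depending only on $\varepsilon$. On $\Lambda_n$ replace $n^{1/2}\Phi_0=u$ by

$$\theta=\{(u+a)^2-b^2\}^{1/2}+ib=u+a+ib-F(u+a,b),\qquad F(y,b)=y-(y^2-b^2)^{1/2},$$

and make the conjugate change on $-\Lambda_n$. Note that $|\theta|=u+a$.

If $K_\varepsilon$ is large, then $|\partial_y^l\partial_b^mF|\le C_\varepsilon u^{-1-l}$ at $(u+a,b)$ for $l+m\le2$. By (ii) and the chain rule,

$$\|\theta-u\|_1+\|(\theta-u)''\|_1\le C_\varepsilon|\Lambda_n| .$$

By (3.1), the density changes by at most $C_\varepsilon|\Lambda_n|n^{-1/2}\varphi$.

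Make these changes simultaneously, with separate coefficients, for all $n$ in a subsequence. Choose it so sparse that the $\Lambda_n$ are disjoint and lie in $(1,\infty)$, that $u'+a'\le0$ on $\Lambda_n$, and that $\sum C_\varepsilon|\Lambda_n|n^{-1/2}\le\varepsilon$. Every choice of coefficients then gives a density $f\in\mathcal D$ with $f\ge(1-2\varepsilon)\varphi$. By (ii) and (iii), $\inf_{\Lambda_n'}u\to\infty$, so $|\Phi_f|/g\to\gamma$.

Fix $n$ in the subsequence. The derivatives of $\theta$ in $a_j$ and $b_j$ are $(1-F_y)\psi_j$ and $(i-F_b)\psi_j$. The terms $\psi_j$ and $i\psi_j$, extended by conjugation, have inverse transforms $2\varphi(x)\cos j\varepsilon x$ and $2\varphi(x)\sin j\varepsilon x$. Each has squared norm 2 in $L^2(dx/\varphi)$, because $\psi(2j\varepsilon)=0$. The terms $F_y\psi_j$ and $F_b\psi_j$, and their derivatives in $t$, are at most $C_\varepsilon K_\varepsilon^{-1/2}$ in modulus. By (3.1), the Fisher information in the sample about any one coefficient is at most

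$$(1-2\varepsilon)^{-1}\big(2^{1/2}+C_\varepsilon K_\varepsilon^{-1/2}\big)^2\le2+C\varepsilon,$$

provided $K_\varepsilon$ is large enough.

Let all the coefficients be independent with density $\varepsilon\cos^2(\pi\varepsilon y/2)$ on $[-1/\varepsilon,1/\varepsilon]$. This prior has information $\pi^2\varepsilon^2$. The van Trees inequality (Gill and Levit, 1995) bounds the Bayes risk for a function $\chi$ of a real parameter below by $(E\chi')^2$ divided by the sum of the mean sample information and the prior information. Apply it to one coefficient, conditionally on the others.

Let $t\in\Lambda_n$ be at distance at least 2 from the endpoints, and let $j\varepsilon$ be the grid point nearest to $t$. Then $\partial\operatorname{Im}\theta(t)/\partial b_j=\psi_j(t)\ge1-\varepsilon$, so the Bayes risk for $\operatorname{Im}\theta(t)$ is at least $\frac12-C\varepsilon$. Since $F_y\le0$, the same argument with $a_j$ applies to $\operatorname{Re}\theta(t)$ on $\Lambda_n'$. The Bayes risk for $\theta$, integrated over $\Lambda_n$, is therefore at least $(\frac12-C\varepsilon)(|\Lambda_n|+|\Lambda_n'|-8)$.

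Finally, $\theta(t)$ lies in a disc of radius $C_\varepsilon$ about $u(t)$. Projecting the estimate of $\theta(t)$ onto this disc does not increase the loss. After the projection, the risk on $\Lambda_n$ divided by $|\Lambda_n|+|\Lambda_n'|$ is bounded uniformly in $n$ and $f$. By Fatou's lemma the prior mean of its upper limit is at least $\frac12-C\varepsilon$. Some $f$ therefore has the required property. ∎

THEOREM 3.1. *Let $p>\frac12$ and $\alpha=1/(2p)$. For every $f\in\mathcal D(t^{-p})$,*

$$\limsup_{n\to\infty}\frac{J(\hat f_n)}{J_n^*}\le\frac{\int_0^\infty M(s^{-2p})\,ds}{\int_0^\infty(1+s^{2p})^{-1}ds}\le1-\frac12\Big(\frac89\Big)^\alpha(1-\alpha)\Big(1-\frac\alpha2\Big)\Big(1-\frac\alpha3\Big)<1 .\tag{3.2}$$

*Moreover, with the infimum taken over all sequences of estimates,*

$$\lim_{p\to\infty}\ \inf_{(\tilde f_n)}\ \sup_{f\in\mathcal D(t^{-p})}\ \limsup_{n\to\infty}\frac{J(\tilde f_n)}{J_n^*}=\frac12 .\tag{3.3}$$

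PROOF. Let $t^p|\Phi_f(t)|\to\gamma$. Put $\lambda=(\gamma n^{1/2})^{1/p}$ and $P_j=\int_0^\infty(1+s^{2p})^{-j}ds$. Then $r(\lambda s)\to s^{-p}$ and $r(\lambda s)\le Cs^{-p}$, with $C$ depending on $f$. In particular $\mu(n)/\lambda\to0$. By (2.8) and dominated convergence,

$$\pi nJ_n^*\sim\lambda P_1,\qquad\int_{\mu(n)}^\infty Q(r^2)\,dt\sim\lambda\int_0^\infty Q(s^{-2p})\,ds .$$

Theorem 2.1 gives the first inequality in (3.2). By (2.2) the last integral is at least $\frac12(8/9)^\alpha P_4$. Integration by parts gives $P_{j+1}=(1-\alpha/j)P_j$, and the second inequality follows.

The explicit bound in (3.2) tends to $\frac12$ as $p\to\infty$. For the lower bound in (3.3), fix $\varepsilon$ and take $p>1$ so large that $K_\varepsilon^{-1/p}>\varepsilon$. Apply Lemma 3.1 with $u_n=(\lambda/t)^p$, $\Lambda_n=[\varepsilon\lambda,K_\varepsilon^{-1/p}\lambda]$ and $\Lambda_n'$ empty. It shows that the infimum in (3.3) is at least $(1-C\varepsilon)(K_\varepsilon^{-1/p}-\varepsilon)/(2P_1)$. Let $p\to\infty$, so that $P_1\to1$, and then let $\varepsilon\to0$. ∎

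For $p=1$, the class containing the exponential density, the bound (3.2) is less than $0.853$. Davis's limit of $J/J_n^*$ for the best F.I.E. is $4/\pi\approx1.273$. For $p=2$, the class containing the double exponential density, the corresponding figures are $0.708$ and $1.200$.

**4. Characteristic functions which decrease faster than any power.** Let $g$ be positive and twice continuously differentiable on a half line, and suppose that $\beta(t)=-tg'(t)/g(t)$ satisfies

$$\beta(t)\to\infty,\qquad t\beta'(t)=O(\beta(t))\qquad\text{as }t\to\infty.\tag{4.1}$$

For large $n$ define $\mu_n<\lambda_n$ as the large roots of

$$n^{1/2}g(\lambda_n)=1,\qquad n^{1/2}g(\mu_n)=\mu_n/\log^2\mu_n .$$

For these classes the bound of Theorem 2.1 is the best possible.

THEOREM 4.1. *Suppose that $g$ satisfies* (4.1). *For every $f\in\mathcal D(g)$,*

$$J_n^*\sim\frac{\lambda_n}{\pi n}\qquad\text{and}\qquad\limsup_{n\to\infty}\frac{2\pi nJ(\hat f_n)}{\lambda_n+\mu_n}\le1 .$$

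*For every sequence of estimates $\tilde f_n$, which may depend on $g$,*

$$\sup_{f\in\mathcal D(g)}\ \limsup_{n\to\infty}\frac{2\pi nJ(\tilde f_n)}{\lambda_n+\mu_n}\ge1 .$$

PROOF. Write $\lambda=\lambda_n$ and $\mu=\mu_n$. For each $s>1$, $g(st)/g(t)\to0$ as $t\to\infty$. Hence, for $f\in\mathcal D(g)$, $\mu(n)\sim\mu$, and $r(\lambda s)$ tends to infinity for $0<s<1$ and to zero for $s>1$. Also $r(\lambda s)\le C/s$ for $s\ge1$. By (2.8), Lemma 2.1(c) and dominated convergence,

$$\pi nJ_n^*\sim\lambda,\qquad\int_{\mu(n)}^\infty Q(r^2)\,dt=\tfrac12(\lambda-\mu)+o(\lambda).$$

Theorem 2.1 gives the upper bound.

For the lower bound, (4.1) shows that $\beta$ grows at most like a power, that $g$ decreases faster than any power, and that $|g'|+|g''|\le C\beta^2g$ for large $t$. Thus $g$ and $g''$ are integrable at infinity and $\lambda=o(n^{1/2})$. In Lemma 3.1 take

$$\Lambda_n=[\varepsilon\lambda,(1-\varepsilon)\lambda],\qquad\Lambda_n'=\begin{cases}[\varepsilon\lambda,(1-\varepsilon)\mu]&\text{if }\mu>2\varepsilon\lambda,\\ \emptyset&\text{otherwise.}\end{cases}$$

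Condition (i) holds. By (4.1), $c\beta(\lambda)\le\beta(t)\le C\beta(\lambda)$ on $[\varepsilon\lambda,\lambda]$, with constants depending on $\varepsilon$ and $g$. Hence $u_n\ge\gamma e^{c\beta(\lambda)}$ on $\Lambda_n$, and (ii) follows.

If $\mu>2\varepsilon\lambda$, then

$$\log(\mu/\log^2\mu)=\int_\mu^\lambda\beta(t)\,\frac{dt}t\le C\beta(\lambda),$$

so that $\beta(\lambda)\ge c\log\mu$. For $t\in\Lambda_n'$ and large $n$,

$$-u_n'(t)=\frac{\beta(t)}t\,\frac{\gamma\mu}{\log^2\mu}\exp\int_t^\mu\beta(s)\,\frac{ds}s\ \ge\ \frac{\gamma\mu^c}{\log^2\mu}\to\infty .$$

This is (iii). In either case $|\Lambda_n|+|\Lambda_n'|\ge\lambda+\mu-4\varepsilon\lambda$. Since $\varepsilon$ is arbitrary, Lemma 3.1 completes the proof. ∎

The best ratio to $J_n^*$ that can be guaranteed on $\mathcal D(g)$ is thus $\frac12(1+\mu_n/\lambda_n)$. If $g=\exp\{-c(\log t)^q\}$ with $c>0$ and $q>1$, the defining equations give $\log(\lambda_n/\mu_n)\sim(\log\mu_n)^{2-q}/(cq)$. If $g=\exp(-ct^q)$ with $c,q>0$, they give $\lambda_n^q-\mu_n^q=O(\log\lambda_n)$. The limits are as follows.

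| $g(t)$ | Best limiting ratio on $\mathcal D(g)$ |
|---|---|
| $\exp\{-c(\log t)^q\}$, $1<q<2$ | $1/2$ |
| $\exp\{-c(\log t)^2\}$ | $(1+e^{-1/(2c)})/2$ |
| $\exp\{-c(\log t)^q\}$, $q>2$ | $1$ |
| $\exp(-ct^q)$, $q>0$ | $1$ |

The last line includes the classes of the normal and Cauchy densities. Davis showed that for these the F.I.E. is asymptotically optimal among kernel estimates. Theorem 4.1 shows that no estimate improves on it throughout such a class, even with the modulus known to be monotone.

The lognormal density falls in the intermediate case. Let $\log X$ be normal with mean 0 and variance $v$. Thorin (1977) showed that

$$Ee^{-zX}=\exp\Big\{-\int\log(1+z/y)\,\nu(dy)\Big\},\qquad\operatorname{Re}z\ge0,$$

for a positive measure $\nu$ on $(0,\infty)$. Hence $g=|\Phi_f|$ is decreasing, with $\beta(t)=\int t^2(y^2+t^2)^{-1}\nu(dy)$ and $0\le t\beta'\le2\beta$. Put $L(t)=-\log Ee^{-tX}$. The bounds

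$$e^{-1}P(X\le1/t)\le Ee^{-tX}\le P(X\le t^{-1}\log^3t)+e^{-\log^3t}$$

give $L(t)\sim(\log t)^2/(2v)$. Both $L$ and $-\log g$ are convex functions of $\log t$, and comparison of the integrands gives $0\le L+\log g\le2tL'(t)=O(\log t)$. By convexity, $\beta(t)\sim v^{-1}\log t$. Thus (4.1) holds and $\mu_n/\lambda_n\to e^{-v}$, so that

$$\limsup_{n\to\infty}J(\hat f_n)/J_n^*\le\tfrac12(1+e^{-v}).$$

For the standard lognormal density this is less than $0.684$.

**5. Characteristic functions which vanish outside an interval.** Suppose that $\Phi_f(t)=0$ for $t\ge R$. The finitely many $S_k$ which meet $[0,R]$ have bounded risk, by (2.6) and Lemma 2.3(a). The others have $R_k\le C2^{-k}$, by (2.7). Hence $J(\hat f_n)=O(n^{-1})$, which is the order of $J_n^*$. No claim is made about the constant in this case. When $R$ is known, the F.I.E. with cutoff $R$ has $J/J_n^*\to1$ if $\Phi_f$ is nonzero almost everywhere on $[0,R)$ (Davis, 1977, Section 5).

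**6. Summary.** For square integrable densities with monotone $|\Phi_f|$, the Fourier integral estimate with the best cutoff has M.I.S.E. between $J_n^*$ and $2J_n^*$. When $\Phi_f$ does not have compact support, the estimate given here needs no knowledge of $f$ and has M.I.S.E. asymptotically at most $J_n^*$, less the explicit amount in (1.1). That amount is a positive fraction of $J_n^*$ for algebraic decrease of every degree $p>\frac12$. The best ratio to $J_n^*$ over the algebraic class tends to $\frac12$ as $p\to\infty$; its exact value for fixed $p$ is left open. Under the condition (4.1) of regular rapid decrease, the best error attainable throughout the class is $(\lambda_n+\mu_n)/(2\pi n)$, and the same estimate attains it for all such classes.
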